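\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\avg}{\overline{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\pcal}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On Learning Restricted Boltzmann Machines\\
from the Dynamics of Their Visible Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
[Gaitonde, Moitra and Mossel, 2025] showed that watching the Glauber dynamics
of a fully observed Markov random field removes the noisy parity barrier to
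learning it. Latent variables create the same barrier, already in Restricted
Boltzmann Machines (RBMs). We show that dynamics removes it there too, even
though the hidden units are never seen. For RBMs with $N$ units, bounded
$\ell_1$-width and hidden degree $d$, we learn the visible distribution in
time $2^{O(d)}\poly(N,1/\eps)$ from one trajectory of the visible units. The
starting point is arbitrary, and nothing is assumed about mixing or about the
signs or minimum size of the weights. We also learn bounded-width RBMs of
arbitrary degree in polynomial time under a modified log-Sobolev inequality.
From independent samples, both classes are as hard to learn as sparse noisy
parities.
\end{abstract}

\section{Introduction}

Learning a graphical model from data is one of the basic problems of
unsupervised learning. When all variables are observed it is well understood.
Sparse Ising models can be learned from independent samples in nearly
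quadratic time~\cite{Br15}, and Markov random fields with interactions of
order $k$ in time $n^{O(k)}$~\cite{KM17}. Much less can be done when some
variables are hidden. The standard example is the Restricted Boltzmann Machine
(RBM)~\cite{Sm86}, an Ising model on a bipartite graph of which only one side
is observed. Bresler, Koehler and Moitra~\cite{BKM19} learned sparse
ferromagnetic RBMs, and further special cases were treated
in~\cite{Go20,BB20}. It was also shown in~\cite{BKM19} that RBMs whose hidden
units have degree $d$ encode sparse parities with noise, so that time
$n^{\Omega(d)}$ appears to be necessary in general. For RBMs of $\ell_1$-width
$\lambda$, Goel, Klivans and Koehler~\cite{GKK20} learn to predict a visible
unit from the others in time $n^{O(\lambda\log(\lambda/\eps))}$.

Correlated samples can be easier than independent ones. This was shown for
DNFs by Bshouty et al.~\cite{BMOS05} (see~\cite{CMM26} for recent work in that
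direction). For graphical models the natural source of correlated samples is
the Glauber dynamics~\cite{BGS18,GM24}. Gaitonde, Moitra and
Mossel~\cite{GMM25a} proved that one trajectory suffices to learn a sparse,
non-degenerate Markov random field of any constant order in nearly quadratic
time. For Ising models they later showed that it is enough to see the updates
that change a spin~\cite{GMM25b}. These results assume that every site is
observed. They do not apply to the visible part of an RBM, which is not a
Markov process, and in particular is not the Glauber dynamics of the visible
marginal. Approximate inference methods for dynamics with hidden spins have
been studied in physics~\cite{DR13}. To our knowledge, it has remained open
whether dynamics removes the computational barrier caused by latent variables.

We answer this question for RBMs. Our learner sees only the flips of the
visible units along one trajectory, started anywhere. If the RBM has $N$ units,
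width $\lambda$ and hidden degree $d$, we learn every visible probability to
within a factor $e^{\eps}$ in time
$2^{O(\lambda^5+\lambda d)}\poly(N,1/\eps)$ (Theorem~\ref{thm:sparse}). The
degree of the polynomial is an absolute constant. For constant width the bound
is thus polynomial up to $d=O(\log N)$, and it holds even if the dynamics takes
exponential time to mix. We then drop the degree bound. Every RBM of constant
width that satisfies a modified log-Sobolev inequality with a fixed constant
can be learned in total variation in polynomial time (Theorem~\ref{thm:dense}).
The instances that are hard for independent samples belong to both classes
(Theorem~\ref{thm:neg}). Our algorithms are improper: they learn the visible
distribution and do not recover the weights.

The algorithms rest on the following observation. When a hidden unit flips, the
fields of all its neighbors jump at the same instant. The contributions of
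different hidden units to a correlation may cancel, but their contributions to
a product of {\em squared} jumps cannot. Estimating a square from repeated looks
at a nearly unchanged configuration is an idea found in~\cite{BMOS05,GMM25a}.
Here the only way to look at a field is to watch a visible spin flip, and that
flip disturbs the hidden units whose next move we want to measure. We avoid
this by reading half of the measurements backward in time. The resulting test
is affordable only for very small sets of visible units. A container argument,
in the spirit of~\cite{BMS15,ST15}, turns it into a short list that includes
all important monomials, and logistic regression does the rest.

Section~\ref{sec:prelim} defines the models and collects some facts about
reversible chains. Section~\ref{sec:neg} records the obstruction for
independent samples. The list of monomials is built in
Section~\ref{sec:sieve}, and the two learning algorithms are given in
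Section~\ref{sec:learn}.

\section{Preliminaries}\label{sec:prelim}

Constants hidden in $O(\cdot)$ and $\poly(\cdot)$ are absolute. We make no
attempt to optimize them. For the standard concentration inequalities used
below, see~\cite{BLM13}.

\subsection{Learning Models}

An RBM has a set $V=\{1,\ldots,n\}$ of visible units and a set $H$ of hidden
units. It is the distribution
\[
\pi(v,h)\ \propto\ \exp\Big(\sum_{j\in V,\,a\in H}J_{ja}v_jh_a
+\sum_{j\in V}b_jv_j+\sum_{a\in H}c_ah_a\Big)
\]
on configurations $x=(v,h)\in\{1,-1\}^{V\cup H}$. Its {\em width} is the largest
of the numbers $|b_j|+\sum_a|J_{ja}|$ and $|c_a|+\sum_j|J_{ja}|$. Its
{\em hidden degree} is the largest number of nonzero weights at a hidden unit.
The learner knows an upper bound $\lambda\geq1$ on the width and an upper bound
$N$ on the number of units.

The {\em field} of a visible unit is $\phi_j=b_j+\sum_aJ_{ja}h_a$, and that of
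a hidden unit is $\phi_a=c_a+\sum_jJ_{ja}v_j$. Given all other units, a unit
$u$ has mean $m_u=\tanh\phi_u$, and each of its two values has probability at
least $e^{-2\lambda}/2$. Writing $\rho=\log\cosh$, the visible marginal is
$\pi_V\propto e^{\psi}$, where
\[
\psi(v)=\sum_jb_jv_j+\sum_a\rho\Big(c_a+\sum_jJ_{ja}v_j\Big).
\]

In the {\bf Independent Sample} (IS) model, the learner receives independent
draws from $\pi_V$. In the {\bf Visible Trajectory} (VT) model, the
configuration $X(t)=(v(t),h(t))$ follows the continuous-time Glauber dynamics
from an arbitrary $X(0)$. That is, each unit has an independent Poisson clock
of rate $1$, and each ring carries an independent {\em mark}, uniform in
$[0,1]$. When $u$ rings, it is set to $1$ if the mark is at most $(1+m_u)/2$
and to $-1$ otherwise. The learner sees the path $(v(t))_{0\leq t\leq T}$. It
sees neither the hidden units nor the rings that leave a spin unchanged. A time
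bound in this model bounds both $T$ and the number of arithmetic operations.
(The path has $O(nT+\log(1/\delta))$ jumps except with probability $\delta$.)

The dynamics is reversible with respect to $\pi$. Every configuration has
$\pi(x)\geq2^{-N}e^{-2\lambda N}\geq e^{-3\lambda N}$. Hence, for any event $E$
concerning the trajectory and any starting point $x$,
\begin{equation}\label{eq:start}
\prob_x[E]\leq e^{3\lambda N}\,\prob_\pi[E].
\end{equation}

\subsection{Polynomials and Time Averages}

Every function of $v$ is a multilinear polynomial $P=\sum_SP_Sv^S$, where
$v^S=\prod_{j\in S}v_j$. We let $\|P\|_1=\sum_S|P_S|$. The derivative
$\partial_jP$ is half the difference between the values at $v_j=1$ and
$v_j=-1$, and $\partial_S=\prod_{j\in S}\partial_j$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
P(y)=\sum_S\partial_SP(v)\prod_{j\in S}(y_j-v_j).
\end{equation}
Put $F_i=\partial_i\psi$. Then $\expec_\pi[v_i\mid v_{-i}]=\tanh F_i(v)$, and
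$|F_i|\leq\lambda$ because $\rho$ is $1$-Lipschitz.

The Dirichlet form of the dynamics is
$\ecal(f,g)=\sum_u\expec_\pi\mathrm{Cov}(f,g\mid x_{-u})$. We say that a set
$W$ of units has {\em Poincar\'e constant} $C$ if, for all $f$,
\[
\expec_\pi\var(f\mid x_{W^c})\leq C\,\ecal(f,f).
\]
Any $W\subseteq V$ has constant $1$ by the Efron--Stein inequality, since its
conditional law is a product. The set $\{i\}\cup H$ has constant
$e^{2\lambda}$. Indeed, its conditional law has density proportional to
$\exp(v_i\sum_aJ_{ia}h_a)$ with respect to a product measure. This density
varies by a factor of at most $e^{2\lambda}$, and each term on either side of
the Efron--Stein inequality is a minimum of expectations of squares.

We write $\avg G=\frac1T\int_0^TG(X(t))\,dt$. Some time averages concentrate
long before the chain mixes; see~\cite{LM+24,JL+24} for related uses of this
fact. The version we need follows from the standard Feynman--Kac
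argument~\cite{Wu00}.

\begin{lemma}\label{lem:average}
Let $W$ have Poincar\'e constant $C$. Suppose that $|G|\leq1$ and
$\expec_\pi[G\mid x_{W^c}]\leq0$. Then for every $x$ and $\tau>0$,
\[
\prob_x[\avg G\geq\tau]\leq\exp\big(3\lambda N-T\tau^2/(4C)\big).
\]
\end{lemma}
\begin{proof}
Let $f$ have norm $1$ in $L^2(\pi)$ and let
$\bar f=\expec_\pi[f\mid x_{W^c}]$. Then
\[
\expec_\pi[Gf^2]=\expec_\pi[G\bar f^2]+\expec_\pi[G(f-\bar f)(f+\bar f)]
\leq2\|f-\bar f\|\leq2\sqrt{C\ecal(f,f)}.
\]
So $\theta\expec_\pi[Gf^2]-\ecal(f,f)\leq\theta^2C$ for $\theta>0$. This says
that the self-adjoint operator $L+\theta G$, where $L$ is the generator, has no
eigenvalue above $\theta^2C$. By the Feynman--Kac formula,
\[
\expec_\pi\exp(\theta T\,\avg G)=\langle1,e^{T(L+\theta G)}1\rangle_\pi
\leq e^{T\theta^2C}.
\]
Apply Markov's inequality with $\theta=\tau/(2C)$, and then~(\ref{eq:start}).
\end{proof}

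\section{Negative Result for Independent Samples}\label{sec:neg}

In the $k$-sparse noisy parity problem, one must find a set $S$ of size $k$ from
examples $(z,y)$. Here $z$ is uniform on the cube, and $y$ is $z^S$ flipped with
probability $1/4$. All known algorithms take time $n^{\Omega(k)}$;
see~\cite{Va15}. The reduction below is that of~\cite{BKM19} (see
also~\cite{GKK20}). We include it to show that small width does not help in the
IS model.

\begin{theorem}\label{thm:neg}
Suppose that an algorithm in the IS model runs in time $f(d,\eps)N^c$ and, for
every RBM of width at most $1/4$ and hidden degree at most $d$, finds with high
probability circuits $\hat F_i$ with $\expec_\pi|\hat F_i-F_i|\leq\eps$. Then
$k$-sparse noisy parity can be solved in time $f'(k)\,n^{c+O(1)}$ for some
function $f'$.
\end{theorem}
\begin{proof}
Fix $c_0\in(0,1/8)$ at which no derivative of $\rho$ vanishes. Such a point
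exists because $\rho$ is analytic and is not a polynomial. A hidden unit with
bias $c_0$ and weights $\pm w$ on a set $U$ adds to $\psi$ a polynomial in the
variables of $U$. As $w\to0$ its nonconstant coefficients are $O(w)$, and its
coefficient on $v^U$ is $\pm\rho^{(|U|)}(c_0)w^{|U|}(1+o(1))$, with the sign at
our disposal. So any small value of this last coefficient is attained, with a
$w$ that tends to $0$ with the value.

Go through the subsets $U$ of a set $U_0$ of size $k+1$ in decreasing order of
size. For each $U$ with $|U|\geq2$, add one hidden unit to make the coefficient
of $v^U$ equal to $\eta$ if $U=U_0$ and to $0$ otherwise. This does not affect
the sets treated earlier. Cancel the linear terms with the biases $b_j$. By
induction, all weights and all $b_j$ tend to $0$ with $\eta$. For some
$\eta=\eta(k)\in(0,1/2)$ we therefore get an RBM of width at most $1/4$, with at
most $2^{k+1}$ hidden units, such that $\pi_V\propto\exp(\eta v^{U_0})$.

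Add noise to the labels so that $\expec[yz^S]=\tanh\eta$. The examples $(z,y)$
are now draws from such a $\pi_V$, and $F_i=\eta z^S$ at the label coordinate
$i$. Run the algorithm with $\eps=\eta/10$. The sign of $\hat F_i$ equals $z^S$
on at least $9/10$ of the cube. Comparing this sign at a random point and at
its neighbor in direction $j$ decides whether $j\in S$, correctly with
probability at least $4/5$. Repeat and take the majority.
\end{proof}

\section{A Sieve in the Visible Trajectory Model}\label{sec:sieve}

We first build a test for whether a set $R$ of $r\geq1$ visible units has a
common hidden neighbor. For $0<\alpha\leq1$, let
\[
\Gamma_a(\alpha)=\{j:|J_{ja}|\geq\alpha\},\qquad
\mu(R)=\sum_a\prod_{j\in R}J_{ja}^2.
\]
The test uses the parameters
\begin{equation}\label{eq:param}
\beta=(\alpha e^{-4\lambda})^{2r},\qquad
q=\frac{\beta}{8(2\lambda)^{2r}},\qquad
p=\frac{q\beta}{400\,r\lambda\,36^r}.
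\end{equation}
A {\em gap} is a time interval of length $-\ln(1-q)$, and a {\em slot} is one of
length $\sigma=-\ln(1-p)$. A given clock rings in them with probability $q$ and
$p$ respectively. For a time interval under discussion, let $\Delta_j$ be the sum
of $|J_{ja}|$ over the hidden units $a$ that ring in it. Throughout the
interval, $\phi_j$ stays within $2\Delta_j$ of its initial value.

The quantity we would like to observe is
\[
Z=\prod_{j\in R}\big(m_j(h')-m_j(h)\big)^2,
\]
where $h$ and $h'$ are the hidden states at the beginning and end of a gap. Let
$G(x)$ be the expectation of $Z$ when the gap begins in configuration $x$.

\begin{lemma}\label{lem:gap}
If $R\subseteq\Gamma_a(\alpha)$ for some $a$, then $G(x)\geq q\beta$ for all
$x$. If $\mu(R)\leq(\alpha e^{-6\lambda})^{2r}$, then $G(x)\leq q\beta/4$ for
all $x$.
\end{lemma}
\begin{proof}
Suppose that $R\subseteq\Gamma_a(\alpha)$. With probability at least
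$qe^{-2\lambda}/2$, unit $a$ rings in the gap and its last mark forces
$h'_a=-h_a$ whatever its field is. The other hidden units contribute at most
$\lambda q$ to each $\expec\Delta_j$, and $q\leq\alpha/(4r\lambda)$. So with
probability at least $1/2$ they contribute at most $\alpha/2$ to $\Delta_j$ for
every $j\in R$. These two events are independent. When both occur, each
$\phi_j$ with $j\in R$ changes by at least $\alpha$, and so $m_j$ changes by at
least $\alpha e^{-2\lambda}$. Thus
\[
G(x)\geq\tfrac14qe^{-2\lambda}(\alpha e^{-2\lambda})^{2r}\geq q\beta.
\]

For the second claim, use $Z\leq4^r\prod_{j\in R}\Delta_j^2$ and expand the
product as a sum over $2r$-tuples of hidden units. The constant tuples
contribute $q\mu(R)$ to its expectation. Every other tuple needs two distinct
clocks to ring. Hence
\[
G(x)\leq4^r\big(q\mu(R)+q^2\lambda^{2r}\big)\leq q\beta/8+q\beta/8.\qedhere
\]
\end{proof}

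Next we estimate the means $m_j$ from the visible path. If $t$ and $t'$ are the
two ends of a slot, in either order, put
\[
\xi_j(t,t')=v_j(t)+\frac{v_j(t')-v_j(t)}{p}.
\]
A set used as a subscript of $\xi$ or $m$ denotes the product over that set.
For $U,U'\subseteq R$, define
$M_{U,U'}(x)=\expec_x[\xi_U(0,\sigma)\,\xi_{U'}(\sigma,2\sigma)]$.

\begin{lemma}\label{lem:slot}
For all $x=(v,h)$, we have
$|M_{U,U'}(x)-m_U(h)m_{U'}(h)|\leq16\,r\lambda\,9^rp$.
\end{lemma}
\begin{proof}
Run a second process on $R$ with the same initial spins, clocks and marks, but
with the fields frozen at their initial values. Its coordinates are
independent. In each slot, its version of $\xi_j$ has conditional mean exactly
$m_j(h)$ given the past. So its version of $M_{U,U'}(x)$ is $m_U(h)m_{U'}(h)$.

In both processes the product being averaged is bounded in absolute value by
\[
\Omega=\prod_{j\in R}\ \prod_{\text{both slots}}
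\Big(1+\frac2p\,\mathbf{1}\{j\text{ rings in the slot}\}\Big),
\qquad\expec\Omega=9^r.
\]
Condition on all the clocks, and define $\Delta_j$ for the interval
$[0,2\sigma]$. The processes can differ at coordinate $j$ at time $\sigma$ or
$2\sigma$ only if the last mark of $j$ in one of the slots lies within
$\Delta_j$ of $(1+m_j(h))/2$. This has probability at most $4\Delta_j$. The
error is therefore at most $\expec[2\Omega\sum_{j\in R}4\Delta_j]$. Finally,
$\Omega$ depends only on visible clocks, the $\Delta_j$ depend only on hidden
clocks, and $\expec\Delta_j\leq2\lambda p$.
\end{proof}

\begin{lemma}\label{lem:test}
Given $r$, $\alpha$ and $\delta$, there is a test in the VT model for sets
$R\subseteq V$ of size $r$ such that, with probability at least $1-\delta$, the
following hold for all $R$ simultaneously.
\begin{enumerate}
\item If $R\subseteq\Gamma_a(\alpha)$ for some $a$, then $R$ is accepted.
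\item If $R$ is accepted, then $\mu(R)>(\alpha e^{-6\lambda})^{2r}$.
\end{enumerate}
All sets use the same path. The length of the path and the time per set are
$(e^\lambda/\alpha)^{O(r^2)}\poly(N,\log(1/\delta))$.
\end{lemma}
\begin{proof}
Cut the path into $k$ consecutive blocks, each made of two slots, a gap
$[s,s']$, and two more slots. In each block compute
\[
Y=\prod_{j\in R}\big(\xi_j(s',s'+\sigma)-\xi_j(s,s-\sigma)\big)
\big(\xi_j(s'+\sigma,s'+2\sigma)-\xi_j(s-\sigma,s-2\sigma)\big).
\]
Note that the slots before the gap are read backward. Accept $R$ if the average
of $Y$ over the blocks is at least $5q\beta/8$.

Assume first that $X(0)\sim\pi$. Expand $Y$ into $4^r$ terms, indexed by the sets
$U,U'\subseteq R$ of coordinates at which the forward estimate is chosen in the
first and second factor. Let $Y'$ be the conditional expectation of $Y$ given
$(X(t))_{t\leq s'}$. By the Markov property, this replaces the forward part of
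each term by $M_{U,U'}(X(s'))$. Let $Y''$ be the conditional expectation of $Y'$
given $(X(t))_{t\geq s}$. By the Markov property and reversibility,
\[
Y''=\sum_{U,U'\subseteq R}(-1)^{|U|+|U'|}\,M_{U,U'}(X(s'))\,
M_{R\setminus U,R\setminus U'}(X(s)).
\]
If each $M$ is replaced by the corresponding product of means, this sum becomes
$Z$. The error in Lemma~\ref{lem:slot} is at most $1$, so
\[
|Y''-Z|\leq4^r\cdot3\cdot16\,r\lambda\,9^rp\leq q\beta/8.
\]

As the block varies, $Y-Y'$ is a martingale difference sequence, and so is
$Z-G(X(s))$. The same is true of $Y'-Y''$ when the blocks are taken in reverse
order. (Such forward and backward decompositions go back to~\cite{LZ88}.) All
three are bounded by $2(6/p)^{2r}$. By Azuma's inequality, their three averages
are at most $q\beta/16$ in absolute value, except with probability
\[
6\exp\Big(-\frac{k\,(q\beta/16)^2}{8\,(6/p)^{4r}}\Big).
\]
Outside this event, the averages of $Y$ and of $G(X(s))$ differ by at most
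$5q\beta/16$, and Lemma~\ref{lem:gap} gives both claims.

For an arbitrary start and all $R$ at once, (\ref{eq:start}) and a union bound
multiply the failure probability by at most $e^{3\lambda N}2^n$. Since $1/p$,
$1/q$ and $1/\beta$ are $(e^\lambda/\alpha)^{O(r)}$ by~(\ref{eq:param}), it
suffices to take $k=(e^\lambda/\alpha)^{O(r^2)}(N+\log(1/\delta))$.
\end{proof}

The case $r=2$ already gives a structure learning result.

\begin{corollary}
If every nonzero weight is at least $\alpha$ in absolute value, then the pairs
of visible units with a common hidden neighbor can be found in the VT model,
with probability at least $1-\delta$, in time
$\poly(e^\lambda,1/\alpha,N,\log(1/\delta))$.
\end{corollary}

The important monomials may have logarithmic size, and the test is far too
costly for sets that large. We use it on much smaller sets to enclose each
$\Gamma_a(\alpha)$ in a small container. Let $\ncal_\alpha(j)$ consist of $j$
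and all $j'$ such that $\{j,j'\}$ is accepted. When the test is correct,
$\Gamma_a(\alpha)\subseteq\ncal_\alpha(j)$ for every $j\in\Gamma_a(\alpha)$.
Moreover $\sum_{j'\neq j}\mu(\{j,j'\})\leq\lambda^4$, so
\begin{equation}\label{eq:nbhd}
|\ncal_\alpha(j)|\leq1+\lambda^4e^{24\lambda}\alpha^{-4}
\leq e^{29\lambda}\alpha^{-4}.
\end{equation}

\begin{lemma}\label{lem:container}
Let $r=\lceil\log_2(e^{29\lambda}\alpha^{-4})\rceil+1$, and assume that the
conclusions of Lemma~\ref{lem:test} hold at threshold $\alpha$ for sets of sizes
$2$ and $r$. Given $\ncal_\alpha(j)$, one can find, with $2^{O(r^4)}$ tests and
operations, a family of $2^{O(r^4)}$ {\em containers} of size at most
$e^{8\lambda}/\alpha$ such that every $\Gamma_a(\alpha)$ contained in
$\ncal_\alpha(j)$ lies in one of them.
\end{lemma}
\begin{proof}
Consider $X\subseteq\ncal_\alpha(j)$ with $|X|>e^{8\lambda}/\alpha$. Then
$2r\leq|X|\leq2^{r-1}$. We claim that at most half of the $r$-subsets of $X$ are
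accepted. An accepted $R$ has
$\sum_a\prod_{i\in R}|J_{ia}|\geq\sqrt{\mu(R)}>(\alpha e^{-6\lambda})^r$. On the
other hand,
\[
\sum_{R\subseteq X,\,|R|=r}\ \sum_a\prod_{i\in R}|J_{ia}|
\leq\frac1{r!}\sum_a\Big(\sum_{i\in X}|J_{ia}|\Big)^r
\leq\frac{\lambda^r|X|}{r!}.
\]
Since $\binom{|X|}{r}\geq(|X|/2)^r/r!$, the accepted fraction is at most
\[
|X|\Big(\frac{2\lambda e^{6\lambda}}{\alpha|X|}\Big)^r\leq|X|\,2^{-r}\leq\frac12.
\]

For $R\subseteq X$ with $|R|\leq r$, let $f(R)$ be the rejected fraction among
the $r$-subsets of $X$ that contain $R$. Call $R$ {\em selective} if
\[
f(R)\geq\frac{r+1-|R|}{2(r+1)}.
\]
By the claim, the empty set is selective. For a selective $R$ with $|R|<r$, let
$X_R$ consist of $R$ and all $i\in X\setminus R$ such that $R\cup\{i\}$ is not
selective. The value $f(R)$ is the average of $f(R\cup\{i\})$ over
$i\in X\setminus R$. Hence $R\cup\{i\}$ is selective for at least a fraction
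$1/(2(r+1))$ of these $i$, and
\[
|X_R|\leq\Big(1-\frac1{4(r+1)}\Big)|X|.
\]
Suppose now that $\Gamma_a(\alpha)\subseteq X$, and let $R$ be a maximal
selective subset of $\Gamma_a(\alpha)$. All $r$-subsets of $\Gamma_a(\alpha)$ are
accepted, so $|R|<r$. By maximality, $\Gamma_a(\alpha)\subseteq X_R$.

The algorithm starts from $X=\ncal_\alpha(j)$. As long as a set $X$ is too
large, it is replaced by all of its sets $X_R$. The recursion has depth
$O(r^2)$. Each node has $2^{O(r^2)}$ children and costs $2^{O(r^2)}$ tests and
operations.
\end{proof}

Fix integers $K,B\geq1$ and put $\alpha_s=2^{-s}/K$. The {\em level} $\ell_a(j)$
is the least integer $s\geq0$ with $j\in\Gamma_a(\alpha_s)$, and is infinite if
$J_{ja}=0$. Let $\ell_a(S)=\sum_{j\in S}\ell_a(j)$. We call $S$ {\em relevant}
if it is empty, or if $|S|\leq K$ and $\ell_a(S)\leq B$ for some $a$.

\begin{theorem}\label{thm:sieve}
In the VT model one can construct, in time
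\[
2^{O(\lambda^5+\lambda K+B)}\,\poly(N,\log(1/\delta)),
\]
a family $\lcal$ of sets of size at most $K$ that is closed under taking subsets
and, with probability at least $1-\delta$, contains every relevant set.
\end{theorem}
\begin{proof}
We use the test for pairs at the thresholds $\alpha_0,\ldots,\alpha_B$. At those
with $s\leq\log_2K$, we also use the test needed in Lemma~\ref{lem:container}.
There $\alpha_s\geq K^{-2}$, so $r=O(\lambda+\log K)$. Assume that all these
tests are correct. (The algorithm stops if it exceeds its time bound.)

For each $j\in V$, consider all sequences $(X_0,\ldots,X_B)$ of the following
form. If $s\leq\log_2K$, then $X_s$ is one of the containers obtained from
$\ncal_{\alpha_s}(j)$. Otherwise $X_s=\ncal_{\alpha_s}(j)$. The number of
sequences for each $j$ is $2^{O((\lambda+\log K)^5)}=2^{O(\lambda^5+K)}$. Given
a sequence, let $\ell(i)$ be the least $s$ with $i\in X_s$, or infinity if there
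is none. Put in $\lcal$ every $S$ with $|S|\leq K$ and
$\ell(S)=\sum_{i\in S}\ell(i)\leq B$. These sets are closed under taking
subsets, so they can be listed by breadth-first search.

We count them. By Lemma~\ref{lem:container} and~(\ref{eq:nbhd}), we have
$|X_s|\leq e^{29\lambda}K2^{8s}$ for every $s$. It follows that
$\sum_i2^{-9\ell(i)}\leq2e^{29\lambda}K$. The number of sets contributed by one
sequence is then at most
\begin{align*}
\sum_Se^{29\lambda(K-|S|)}\,2^{9(B-\ell(S))}
&=e^{29\lambda K}2^{9B}\prod_i\big(1+e^{-29\lambda}2^{-9\ell(i)}\big)\\
&\leq e^{31\lambda K}2^{9B}.
\end{align*}
Together with Lemmas~\ref{lem:test} and~\ref{lem:container}, this gives the time
bound.

Finally, fix a hidden unit $a$ and let $j$ maximize $|J_{ja}|$. Each
$\Gamma_a(\alpha_s)$ is empty or contains $j$, so it lies in
$\ncal_{\alpha_s}(j)$. Some sequence for $j$ therefore has
$\Gamma_a(\alpha_s)\subseteq X_s$ for all $s\leq B$. For this sequence,
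$\ell_a(S)\leq B$ implies $\ell(S)\leq B$.
\end{proof}

The containers are what make the bound $2^{O(K)}$ for constant $\lambda$ and
$B=O(K)$. With pairs alone, the same count would give $K^{O(K)}$.

\section{Learning Sparse and Dense RBMs}\label{sec:learn}

We now fit each $F_i$ by $\ell_1$-constrained logistic regression, as is done
for independent samples in~\cite{WSD19,GKK20}, but using only the monomials in
$\lcal$. In this section, time averages are taken over a new stretch of the
path that begins after $\lcal$ has been built. Since Lemma~\ref{lem:average}
allows any starting point, we may treat $\lcal$ as fixed. For
$\Lambda\geq\lambda$, let $\pcal_i$ be the set of polynomials $P$ with
$\|P\|_1\leq\Lambda$ whose monomials are in $\lcal$ and do not involve $v_i$.

\begin{lemma}\label{lem:regress}
Let $0<\eta\leq1$, and let $\hat P_i$ minimize $\avg[\rho(P)-v_iP]$ over
$P\in\pcal_i$ up to an additive $\eta^2$. If
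$T\geq\poly(e^\lambda,\Lambda,1/\eta,N,\log(1/\delta))$, then with probability
at least $1-\delta$ the following holds for all $i$. If some $P^*\in\pcal_i$ has
$\avg(P^*-F_i)^2\leq\eta^2$, then
\[
\avg|\hat P_i-F_i|\leq9e^{4\lambda}\eta.
\]
\end{lemma}
\begin{proof}
For $i\notin S$, the function $(v_i-\tanh F_i)v^S$ has mean zero given $v_{-i}$.
Apply Lemma~\ref{lem:average} with $W=\{i\}\cup H$. With probability at least
$1-\delta$, the time averages of all these functions are at most
$\eta^2/\Lambda$ in absolute value. Let
\[
D(P)=\rho(P)-\rho(F_i)-(P-F_i)\tanh F_i.
\]
Up to a term that does not depend on $P$, the loss $\rho(P)-v_iP$ equals
$D(P)-(v_i-\tanh F_i)P$. Since $D(P^*)\leq(P^*-F_i)^2/2$, we get
\[
\avg D(\hat P_i)\leq\avg D(P^*)+3\eta^2\leq4\eta^2.
\]
On $[-\lambda-1,\lambda+1]$ we have $\rho''\geq e^{-4\lambda}$. By convexity,
$D(P)\geq\frac12e^{-4\lambda}\eta\,|P-F_i|$ wherever $|P-F_i|\geq\eta$. So
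$|P-F_i|\leq\eta+2e^{4\lambda}D(P)/\eta$ everywhere, and the claim follows.
\end{proof}

The objective is convex and Lipschitz, so projected gradient descent finds
$\hat P_i$ in time $\poly(|\lcal|,\Lambda,1/\eta,N,T)$. To exhibit a suitable
$P^*$, we write
\begin{equation}\label{eq:net}
F_i(v)=b_i+\sum_ag_a\Big(\sum_{j\neq i}J_{ja}v_j\Big),\qquad
g_a(z)=\frac12\int_{-J_{ia}}^{J_{ia}}\tanh(c_a+z+t)\,dt.
\end{equation}
This representation as a one-layer network is from~\cite{GKK20}. On the strip
$|\mathrm{Im}\,z|\leq\pi/4$ we have $|\tanh z|\leq1$, so there $g_a$ is analytic
and $|g_a|\leq|J_{ia}|$.

\begin{theorem}\label{thm:sparse}
For any $\delta,\eps\in(0,1)$ and $d\geq1$, RBMs of width at most $\lambda$ and
hidden degree at most $d$ can be learned in the VT model in time
\[
2^{O(\lambda^5+\lambda d)}\,\poly(N,1/\eps,\log(1/\delta)).
\]
The output is a polynomial $\hat\psi$. With probability at least $1-\delta$, the
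distribution $\hat\pi\propto e^{\hat\psi}$ satisfies
$e^{-\eps}\leq\hat\pi(v)/\pi_V(v)\leq e^{\eps}$ for all $v$.
\end{theorem}
\begin{proof}
Let
\[
\eta=\frac{\eps}{80N^24^de^{6\lambda d}},\qquad K=d,\qquad
B=\Big\lceil\log_2\frac{\lambda8^de^{\lambda d}}{\eta}\Big\rceil,\qquad
\Lambda=2^d\lambda.
\]
Apply Theorem~\ref{thm:sieve} and Lemma~\ref{lem:regress}, each with failure
probability $\delta/3$.

We first find $P^*$. The term of $a$ in~(\ref{eq:net}) has at most $2^d$
monomials, with coefficients of absolute value at most $|J_{ia}|$. Let $S$ be one
of them and put $k=|S|\leq d$. Its coefficient is the uniform average of the
derivative $\partial_S$ of the term, so it is bounded by
$\sup_{z\in\mathbb{R}}|g_a^{(k)}(z)|\prod_{j\in S}|J_{ja}|$. Cauchy's estimate
gives $|g_a^{(k)}|\leq k!\,2^k|J_{ia}|\leq(2d)^k|J_{ia}|$. By the definition of
the levels,
\[
d\,|J_{ja}|\leq2^{1-\ell_a(j)}\,e^{d|J_{ja}|}.
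\]
The coefficient is thus at most $|J_{ia}|\,4^de^{\lambda d}2^{-\ell_a(S)}$. From
the term of each $a$, delete the monomials with $\ell_a(S)>B$. This leaves a
polynomial $P^*\in\pcal_i$ with $|P^*-F_i|\leq\eta$ everywhere. Hence
$\avg|\hat P_i-F_i|\leq9e^{4\lambda}\eta$.

This controls the error only along the trajectory, which may never come near
most of the mass of $\pi$. To go further, we first control the derivatives. Let
$P\in\pcal_i$, $Q=P-F_i$, and $S\subseteq V$ with $|S|\leq d$. Given the units
outside $S$, each value of $v_S$ has probability at least
$2^{-|S|}e^{-2\lambda d}$. Also, $|\partial_SQ|$ does not depend on $v_S$ and is
at most the uniform average of $|Q|$ over $v_S$. So the function
\[
|\partial_SQ|-e^{2\lambda d}|Q|
\]
has nonpositive conditional mean. It is bounded by $2\Lambda e^{2\lambda d}$ in
absolute value. Take a net of $\pcal_i$ of radius $\eta e^{-2\lambda d}/4$ in
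the norm $\|\cdot\|_1$, with at most
$(1+8\Lambda e^{2\lambda d}/\eta)^{|\lcal|}$ points. By
Lemma~\ref{lem:average} with $W=S$, for a $T$ within the stated time bound, with
probability at least $1-\delta/3$ the time average of this function is at most
$\eta/2$ for all $i$, all $S$ and all $P$ in the net. It is then at most $\eta$
for all $P\in\pcal_i$. Therefore
\begin{equation}\label{eq:deriv}
\avg|\partial_S\hat P_i-\partial_SF_i|\leq\tau:=10e^{6\lambda d}\eta
\qquad\text{whenever }|S|\leq d.
\end{equation}

Now let $\kcal_i=\{S\in\lcal:\avg|\partial_S\hat P_i|>\tau\}$ and define
\[
\hat F_i(y)=\sum_{S\in\kcal_i}
\avg\Big[\partial_S\hat P_i(v)\prod_{j\in S}(y_j-v_j)\Big].
\]
Let $\fcal$ consist of the empty set and all subsets of neighborhoods of hidden
units, so that $|\fcal|\leq N2^d$. For $S\notin\fcal$ we have $\partial_SF_i=0$.
By~(\ref{eq:deriv}), then, $\kcal_i\subseteq\fcal$. For $S\notin\lcal$ we have
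$\partial_S\hat P_i=0$. By~(\ref{eq:deriv}) again, every
$S\in\fcal\setminus\kcal_i$ has $\avg|\partial_SF_i|\leq2\tau$. Comparing
$\hat F_i$ with the time average of~(\ref{eq:taylor}) for $F_i$, we obtain
\[
|\hat F_i(y)-F_i(y)|\leq2^d\cdot2\tau\,|\fcal|\leq2N4^d\tau
\qquad\text{for all }y\in\{1,-1\}^n.
\]
Output
\[
\hat\psi(y)=\sum_{i=1}^n(y_i-1)\,\hat F_i(y_1,\ldots,y_{i-1},1,\ldots,1).
\]
With $F_i$ in place of $\hat F_i$, this sum telescopes to
$\psi(y)-\psi(1,\ldots,1)$. The two sums differ by at most
$4N^24^d\tau=\eps/2$, which proves the theorem.
\end{proof}

No bound on the degrees of the visible units was needed. We turn to RBMs with no
degree bound at all. We say that $\pi$ satisfies a {\em modified log-Sobolev
inequality} with constant $A\geq1$ if, for all $f>0$,
\[
\mathrm{Ent}(f):=\expec_\pi[f\log f]-\expec_\pi[f]\log\expec_\pi[f]
\leq A\,\ecal(f,\log f).
\]
By~\cite{AJ+21}, this holds with $A=O(1/(1-2\|J\|))$ whenever the operator norm
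$\|J\|$ is less than $1/2$. Since $\|J\|$ is at most the width, this covers the
RBMs of Theorem~\ref{thm:neg}.

\begin{theorem}\label{thm:dense}
For any $\delta,\eps\in(0,1)$, RBMs of width at most $\lambda$ that satisfy a
modified log-Sobolev inequality with a given constant $A$ can be learned in the
VT model in time
\[
C(\lambda,A)\,\big(N/(\eps\delta)\big)^{O(\lambda^2+\lambda\log A)}.
\]
With probability at least $1-\delta$, the output consists of polynomials
$\hat P_i$ with $\expec_\pi|\hat P_i-F_i|\leq\eps$, and of a sampler whose
distribution is within total variation $\eps$ of $\pi_V$. The expected running
time of the sampler obeys the same bound.
\end{theorem}
\begin{proof}
We recall two standard consequences of the hypothesis. Expanding it around $f=1$
shows that the set of all units has Poincar\'e constant $2A$. Next, let
$f=e^{\langle w,v\rangle}$. The conditional covariance of $f$ and $\log f$ at a
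visible unit $j$ is at most $4w_j^2$ times the conditional mean of $f$. So
$\mathrm{Ent}(f)\leq4A\|w\|_2^2\,\expec_\pi f$ for all $w$. Herbst's argument
gives $\log\expec_\pi e^{\langle w,v-\expec v\rangle}\leq4A\|w\|_2^2$, and hence
\begin{equation}\label{eq:moments}
\|\langle w,v-\expec v\rangle\|_{L^{2K}(\pi)}\leq O(\sqrt{AK})\,\|w\|_2.
\end{equation}

Put $t=2A(2\lambda N+\ln(4/(\eps\delta)))$ and
$\eta=\eps\delta/(40\,tn\,e^{4\lambda})$. We look for $P^*$ within $\eta/2$ of
$F_i$ in $L^2(\pi)$. Fix $a$ and let
$y=\lambda^{-1}\sum_{j\neq i}J_{ja}v_j\in[-1,1]$. Bernstein's
theorem~\cite[Theorem 8.1]{Tr13} concerns a function that is analytic and
bounded by $M$ in the ellipse with foci $\pm1$ whose semi-axes sum to $\kappa$.
It states that the $k$th Chebyshev coefficient is at most $2M\kappa^{-k}$ in
absolute value. It applies to $g_a(\lambda y)$ with $M=|J_{ia}|$ and
$\kappa=1+1/(2\lambda)$. Truncating the Chebyshev series at degree $K$ thus
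causes an error of at most $4\lambda|J_{ia}|\kappa^{-K}$ on $[-1,1]$. The
coefficients of the $k$th Chebyshev polynomial have absolute sum at most $3^k$.
After recentering, the truncated series takes the form
\[
\sum_{k=0}^K\gamma_k\,(y-\expec y)^k,\qquad
\sum_k|\gamma_k|\leq3\cdot6^K|J_{ia}|.
\]

Split $y-\expec y$ by levels as $\sum_{s\geq0}y_s$, where
\[
y_s=\lambda^{-1}\sum_{j\neq i:\ \ell_a(j)=s}J_{ja}(v_j-\expec v_j).
\]
We have $|y_0|\leq2$. For $s\geq1$, the squared weights in $y_s$ sum to at most
$2^{1-s}/K$. By~(\ref{eq:moments}), there is an absolute constant $C_1\geq2$ with
$\|y_s\|_{L^{2K}(\pi)}\leq C_1\sqrt A\,2^{-s/2}$ for all $s$. Expand
$(\sum_sy_s)^k$ and delete the products $y_{s_1}\cdots y_{s_k}$ with
$s_1+\cdots+s_k>B$. By H\"older's inequality, the deleted part has $L^2(\pi)$
norm at most
\[
2^{-B/4}\Big(C_1\sqrt A\sum_{s\geq0}2^{-s/4}\Big)^k
\leq2^{-B/4}\big(7C_1\sqrt A\big)^K.
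\]
Every monomial of the remaining part is relevant, and its coefficients have
absolute sum at most $2^k$. Summing over $k$ and $a$ and adding $b_i$, we get a
polynomial $P^*$ with relevant monomials and
$\|P^*\|_1\leq\Lambda:=3\lambda\,12^K$, such that
\[
\|P^*-F_i\|_{L^2(\pi)}\leq4\lambda^2\kappa^{-K}
+3\lambda\big(42\,C_1\sqrt A\big)^K2^{-B/4}.
\]
This is at most $\eta/2$ for some $K=O(\lambda\log(\lambda/\eta))$ and
$B=O(K\log(2A))$.

Run Theorem~\ref{thm:sieve} with these values and failure probability $\delta/4$,
and then compute the $\hat P_i$. Apply Lemma~\ref{lem:average}, with $W$ the set
of all units, to the centered and rescaled versions of $(P^*-F_i)^2$ and of
$-|P-F_i|$, where $P$ ranges over a net of $\pcal_i$ of radius $\eta/4$. For a
$T$ within the stated time bound, with probability at least $1-\delta/4$ the
conclusion of Lemma~\ref{lem:regress} holds and
\[
\avg(P^*-F_i)^2\leq\eta^2,\qquad
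\expec_\pi|P-F_i|\leq\avg|P-F_i|+\eta\quad\text{for all }P\in\pcal_i.
\]
It follows that $\expec_\pi|\hat P_i-F_i|\leq10e^{4\lambda}\eta\leq\eps$ for all
$i$.

It remains to describe the sampler. As in~\cite{KV24}, we start it from a data
point. Watch the path for a further time $t$ and store its last visible state
$v^*$. The sampler runs for time $t$, from $v^*$, the single-site dynamics on
$\{1,-1\}^n$ in which an updated spin $v_i$ has mean $\tanh\hat P_i(v)$.

Compare it with the ideal chain that uses $\tanh F_i$, which is the Glauber
dynamics of $\pi_V$. For a function $f$ of $v$ we have
$\expec\var(f\mid v_{-i},h)\leq\expec\var(f\mid v_{-i})$. So the ideal chain,
like the full dynamics, has spectral gap at least $1/(2A)$. After time $t$, from
any start, each of them is within total variation
$e^{3\lambda N/2}e^{-t/(2A)}\leq\eps\delta/4$ of its stationary law. Couple the
sampler and the ideal chain from a common start $v$, using the same clocks and
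marks. Let $e(v)$ be the probability that they separate by time $t$. While they
agree, they separate at rate at most $\frac12\sum_i|\hat P_i-F_i|$. By
stationarity of the ideal chain,
\[
\expec_{v\sim\pi_V}e(v)\leq5\,tn\,e^{4\lambda}\eta=\eps\delta/8.
\]
Thus $\pi_V[e(v)>\eps/2]\leq\delta/4$. Given the part of the path used to compute
the $\hat P_i$, the law of $v^*$ is within $\delta/4$ of $\pi_V$. So
$e(v^*)\leq\eps/2$ except with probability $\delta/2$, and in that case the
sampler is within $\eps$ of $\pi_V$.
\end{proof}

The two theorems do not cover RBMs that are both dense and slowly mixing. Nor do
they cover edges between hidden units, or the block Gibbs sampler, in which all
hidden units are redrawn at once. We leave these cases open.

\end{document}
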